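\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage[ruled]{algorithm2e}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][]{\par\noindent{\bf Proof #1:\;}}{\hfill$\Box$\par\medskip}

\title{The Cost of the Sampling Order\\ in Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the complexity of finding Goldstein stationary points of a Lipschitz sum of $n$ terms when the terms are visited in an arbitrary random order. At high accuracy, and up to constants in accuracy and confidence, it is the time that the order needs to pass a family of combinatorial tests on words. The lower bound applies to all randomized first order algorithms. For every order, the upper bound is attained by a momentum method whose weights do not depend on the objective. We then evaluate the tests. If sampling with replacement costs $T$ steps, random reshuffling costs $\Theta(n^{1/3}T)$ and shuffling once costs $\Theta(nT)$, as much as computing full gradients. The last bound persists if the two halves of the data are reshuffled separately at every epoch.
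\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
We consider the finite sum problem
\begin{align}
F^*=\inf_{x\in\RR^p}F(x),\qquad F=\frac1n\sum_{i=1}^nf_i,
\label{eq:problem}
\end{align}
where the $f_i$ are Lipschitz and may be neither smooth nor convex. In applications the order in which they are visited is set by a data loader. It may reshuffle the data at each epoch, shuffle them once, shuffle only what fits in memory, or follow a walk on a network. Complexity guarantees for this class of problems, however, rest on independent sampling.

Pauwels \cite{pauwels} proved qualitative convergence of incremental methods on path differentiable sums, whatever the order within each epoch. He asked for a nonasymptotic comparison of random permutations with independent sampling in the nonconvex and possibly nonsmooth case, and for faster incremental methods. We answer both questions for Lipschitz sums, in the worst case sense, by solving a more general problem: \emph{given any law for the order, what is the best possible complexity, and which method attains it?}

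\subsection{Problem setting}
We write $[n]=\{1,\ldots,n\}$. An \emph{instance} is a family $(f_i,d_i)_{i\in[n]}$, in any dimension $p$, with the following properties.
\begin{assumption}
Each $f_i$ is $M$-Lipschitz and $F(0)-F^*\leq\Delta$. Each $d_i\colon\RR^p\to\RR^p$ is Borel, has norm at most $M$, and equals $\nabla f_i$ almost everywhere.
\label{ass:instance}
\end{assumption}
The last property holds for selections in conservative fields, and hence for backpropagation \cite{bolte}. Let $\partial F$ be the Clarke subdifferential and $\partial_\delta F(x)=\mathrm{conv}\bigcup_{\|y-x\|\leq\delta}\partial F(y)$. A point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\partial_\delta F(x)$ contains a vector of norm at most $\epsilon$ \cite{goldstein,zhang}. Throughout the paper,
\[
T=\frac{\Delta M^2}{\delta\epsilon^3}.
\]

A \emph{sampling scheme} is any random sequence $\sigma=(i_1,i_2,\ldots)$ in $[n]$ which is independent of the instance. At step $j$ an algorithm chooses a point $x_j$ and receives $f_{i_j}(x_j)$ and $d_{i_j}(x_j)$. Its queries and output are arbitrary Borel functions of past answers, of a random seed and of the whole sequence $\sigma$. Every step is counted, even if its answer is not used. We denote by $\Comp(\sigma)$ the least number of steps with which some algorithm returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance. The model covers the following cases.

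\textbf{With replacement:} the $i_j$ are independent and uniform.

\textbf{Without replacement:} $\sigma$ is a concatenation of permutations of $[n]$, called epochs. Under \emph{random reshuffling} they are independent and uniform.

\textbf{Fixed chunks:} $[n]$ is split once, possibly at random, into $b\geq2$ chunks of equal size. Every epoch visits the chunks in the same order. The order inside each chunk is arbitrary and may change at each visit. The case $b=n$ contains the \emph{cyclic} order and \emph{shuffling once}.

\textbf{Walks:} $\sigma$ is a random walk on a graph with vertex set $[n]$.

\medskip
All our upper bounds use Algorithm \ref{alg:main}. It runs a \emph{program}, that is, a list of instructions fixed before any oracle call. A program can be executed in $Q$ steps if the indices it queries form a subsequence, not necessarily contiguous, of $(i_1,\ldots,i_Q)$.

\begin{algorithm}[t]
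\caption{Reweighted momentum}
\label{alg:main}
\DontPrintSemicolon
\textbf{Parameters:} $B=\lceil(60M/\epsilon)^2\rceil$, $\alpha=1/B$, $\eta=\delta/(50M\sqrt B)$, $\delta_0=\min\{\delta/2,\Delta/M\}$, $K=2B+\lceil100\Delta B^{3/2}/(M\delta)\rceil$.\;
\textbf{Input:} a program made of $K$ moves and any number of queries.\;
Start from $z=u=0$ and execute the instructions in order.\;
\quad\textsc{Move}: set $z\leftarrow z-\eta u$, then $u\leftarrow(1-\alpha)u$.\;
\quad\textsc{Query}$(i,c)$: set $u\leftarrow u+\alpha c\,d_i(\hat z)$, where $\hat z=z-s\eta u+\xi$, with fresh independent $s$ uniform in $[0,1]$ and $\xi$ uniform in the centered ball of radius $\delta_0$.\;
\textbf{Output:} the value of $z$ after $k$ moves, with $k$ uniform in $\{0,\ldots,K-B\}$.\;
\end{algorithm}

\subsection{Contributions}
Our main result, Theorem \ref{th:main}, characterizes $\Comp(\sigma)$ for every sampling scheme by a waiting time whose definition involves only words over $[n]$. It has two kinds of consequences.
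\begin{itemize}
\item Algorithm \ref{alg:main} is optimal under every sampling scheme, up to constants in accuracy and confidence. Function values, stored gradients and adaptive step sizes give no further gain in the worst case.
\item The complexity of a given scheme can be found by a short combinatorial argument. For $\epsilon$ small enough we obtain the following table, with no logarithmic gaps.
\end{itemize}
\begin{center}
\begin{tabular}{ll}
\toprule
Sampling scheme & Number of steps\\
\midrule
With replacement (known \cite{cutkosky,kornowski}) & $\Theta(T)$\\
Walk on a bounded degree expander & $\Theta(T\log n)$\\
Random reshuffling & $\Theta(n^{1/3}T)$\\
Shuffling once, cyclic order, fixed chunks & $\Theta(nT)$\\
Any order generated from $O(T)$ random bits & $\Omega(nT)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Relation to existing literature}
Dimension free rates for Goldstein stationarity start with \cite{zhang}. Cutkosky, Mehta and Orabona \cite{cutkosky} obtained the rate $O(T)$ with unbiased stochastic gradients, and Zhang and Cutkosky \cite{zhangcutkosky} related their method to momentum. The random point on the segment in Algorithm \ref{alg:main}, and the descent estimate which goes with it, come from these works. Kornowski \cite{kornowski} recently showed that the rate is optimal even with exact gradients. Li and Pan \cite{lipan} proved the analogous result for weakly convex functions. These lower bounds concern a single function, so the sampling order plays no role in them.

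Shuffling has mostly been studied for specific methods. Rates for smooth nonconvex sums are given in \cite{pauwels,mishchenko}, and Liu \cite{liu} shows that reshuffled stochastic gradient descent (SGD) dominates its independent version on smooth convex sums. Safran and Shamir \cite{safran} compare reshuffling with shuffling once for constant step SGD on quadratics. Nonsmooth convex sums are treated in \cite{koren}. The recent survey \cite{survey} points out that all the lower bounds it collects are specific to an algorithm. For smooth problems, sufficient conditions on general orders appear in \cite{lu,mohtashami}, and Markov sampling is studied in \cite{even}. We know of no earlier condition on an arbitrary order which is both necessary and sufficient.

Our proofs use several known devices. The upper bound combines greedy approximation in a Hilbert space \cite{devore} with the minimax principle \cite{yao}. The lower bound uses a chain of hidden directions and a random rotation \cite{nemirovski,carmon}, together with the radial truncation of \cite{diakonikolas}. Blocks of coordinates coupled through their average progress also appear in \cite{lipan}. Iterates which record past samples are used in lower bounds for SGD, for example in \cite{koren}. The tests for Corollaries \ref{cor:chunks} and \ref{cor:bits} are built with exponential weights \cite{littlestone}. The new ingredients are the tests themselves and the two reductions between tests and optimization.

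\subsection{Preliminary results}
A \emph{word} is a finite sequence in $[n]$, and $\omega i$ is the word $\omega$ followed by the letter $i$. A word counts as a prefix of itself.
\begin{definition}[Test]
A test of range $r$ is a set $\cT$ of words, containing the empty word and closed under taking prefixes, with an integer weight $1\leq c(\omega)\leq r$ on each nonempty word, such that
\begin{align}
\sum_{i\colon\omega i\in\cT}c(\omega i)\geq n\qquad\text{for all }\omega\in\cT.
\label{eq:test}
\end{align}
The words $\omega i\in\cT$ are the children of $\omega$. The score $S(\omega)$ is the sum of the squared weights of the nonempty prefixes of $\omega$. We let $S_Q$ be the largest score of a word of $\cT$ which is a subsequence of $(i_1,\ldots,i_Q)$, and
\[
\Wait_\pi(\sigma;r,\tau)=\inf\{Q\colon\ \PP(S_Q\geq\tau)\geq\pi\text{ for every test of range }r\}.
\]
\end{definition}
For example, a test may require that the next letter lie in a set of $n/c$ indices, chosen in view of the previous letters. It must then pay $c^2$ for that letter.

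We will use two standard facts.
\begin{claim}
Let Assumption \ref{ass:instance} hold.
\begin{enumerate}
\item[(i)] If $\ip{\nabla F(x')}{v}\geq a>0$ for almost all $x'$ with $\|x'-x\|<2\delta$, then all elements of $\partial_\delta F(x)$ have norm at least $a/\|v\|$.
\item[(ii)] For $\xi$ as in Algorithm \ref{alg:main}, $\tilde F(x)=\EE F(x+\xi)$ is $C^1$, satisfies $\tilde F(0)-\inf\tilde F\leq2\Delta$, and $\nabla\tilde F(x)=\frac1n\sum_i\EE d_i(x+\xi)\in\partial_{\delta/2}F(x)$.
\end{enumerate}
\label{claim:basic}
\end{claim}
Part (i) holds because $\partial F$ is the convex hull of limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{clarke}. Part (ii) follows by differentiating the convolution, since $\partial_{\delta/2}F(x)$ is compact and convex and $M\delta_0\leq\Delta$.

\section{Quantitative analysis of sampling schemes}
In this section and in Section \ref{sec:lower} we work in the following regime. For fixed $\Delta$, $M$ and $\delta$, it contains all small enough $\epsilon$.
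\begin{assumption}
We have $C_0\leq\Delta/(\delta\epsilon)\leq(M/\epsilon)^2$, where $C_0$ is a large enough universal constant.
\label{ass:regime}
\end{assumption}
\begin{theorem}
There is a universal constant $C$ such that, for every $n$ and every sampling scheme $\sigma$,
\[
\Wait_{1/2}\Big(\sigma;\frac{M}{C\epsilon},\frac TC\Big)\ \leq\ \Comp(\sigma)\ \leq\ \Wait_{3/4}\Big(\sigma;\frac{CM}{\epsilon},CT\Big).
\]
The upper bound is attained by Algorithm \ref{alg:main}, with a random program which is independent of the instance.
\label{th:main}
\end{theorem}
The two inequalities follow from Theorems \ref{th:upper} and \ref{th:lower} below. We take $C_0\geq25C^2$, so that tests of range $5$ are always allowed on the left. We first describe the consequences.

\subsection{Arbitrary orders}
\begin{corollary}
There is a universal constant $C'$ with the following property. If, under some scheme, an algorithm finds a $(\delta,\epsilon/C')$-stationary point of every instance in $Q$ steps with probability at least $9/10$, then, under the same scheme, Algorithm \ref{alg:main} with a suitable random program finds a $(\delta,\epsilon)$-stationary point of every instance in $Q$ steps with probability at least $2/3$.
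\label{cor:universal}
\end{corollary}
\begin{corollary}
If $\sigma$ takes at most $2^h$ values, then $\Comp(\sigma)=\Omega(nT\,2^{-4Ch/T})$. In particular, as $n$ grows, an order of complexity $O(T)$ requires $\Omega(T\log n)$ random bits.
\label{cor:bits}
\end{corollary}

\subsection{Sampling without replacement}
In the next two statements $C'$ is again a large enough universal constant.
\begin{corollary}
If $T\geq C'n\log n$, every scheme with fixed chunks has complexity $\Theta(nT)$. This includes shuffling once and the cyclic order.
\label{cor:chunks}
\end{corollary}
\begin{corollary}
If $(M/\epsilon)^3\geq C'n$, random reshuffling has complexity $\Theta(n^{1/3}T)$, and every scheme without replacement has complexity $\Omega(n^{1/3}T)$.
\label{cor:rr}
\end{corollary}

\subsection{Sampling along a walk}
\begin{corollary}
Let $\sigma$ be the simple random walk on a regular graph with $n\geq2$ vertices. Assume that the degree is $O(1)$ and that all eigenvalues of the transition matrix but one have modulus $1-\Omega(1)$. Then $\Comp(\sigma)=\Theta(T\log n)$.
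\label{cor:walk}
\end{corollary}

\subsection{Discussion of the complexity estimates}
Counted in passes over the data, independent sampling, reshuffling and shuffling once cost $T/n$, $T/n^{2/3}$ and $T$. Under a fixed order, therefore, no algorithm improves by more than a constant factor on spending each epoch on one full gradient. This holds even if the algorithm has unlimited private randomness. Corollary \ref{cor:chunks} with $b=2$ shows that the gain from reshuffling requires mixing across the whole data set.

The lower bounds in Corollaries \ref{cor:bits} to \ref{cor:walk} are proved for each possible realization of the order. By Theorem \ref{th:lower}, they remain valid if the algorithm chooses among these realizations adaptively. In particular, it does not help to learn a good permutation during the first epoch and then reuse it.

\subsection{Proofs of the complexity estimates}
In lower bounds we write $\tau=T/C$. In upper bounds we write $\tau=CT$ and $r=CM/\epsilon$, so that $\tau+r^2=O(T)$. The test made of all words with unit weights gives $\Comp(\sigma)\geq T/C$ for every scheme.

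\begin{proof}[of Corollary \ref{cor:universal}]
Take $C'=C^2$, with $C\geq1$. Assumption \ref{ass:regime} still holds at accuracy $\epsilon/C'$. By Theorem \ref{th:lower} at that accuracy, every test of range $CM/\epsilon$ satisfies $\PP(S_Q\geq CT)\geq8/10$. The upper bound of Theorem \ref{th:main} then applies.
\end{proof}

\begin{proof}[of Corollary \ref{cor:bits}]
For each possible value $s$ of $\sigma$, let $\ell_s(\omega)\leq\infty$ be the length of the shortest prefix of $s$ which has $\omega$ as a subsequence. Set
\[
k=\lceil\tau/4\rceil,\qquad\lambda=\frac{2e\,2^{h/k}}{n},\qquad\Phi(\omega)=\sum_se^{-\lambda\ell_s(\omega)}.
\]
As $i$ varies, the finite values of $\ell_s(\omega i)$ are distinct integers larger than $\ell_s(\omega)$. Hence $\sum_i\Phi(\omega i)\leq\Phi(\omega)/\lambda$, and at least $n/2$ letters satisfy $\Phi(\omega i)\leq2\Phi(\omega)/(n\lambda)$. Let these letters define the children of $\omega$, with weight $2$. A word of score at least $\tau$ has a prefix $\omega$ of length $k$, and $\Phi(\omega)\leq2^h(2/(n\lambda))^k=e^{-k}$. Thus $\ell_s(\omega)\geq k/\lambda$ for every $s$, which is the stated bound.
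\end{proof}

\begin{proof}[of Corollary \ref{cor:chunks}]
Every word of a test has a child, so each epoch adds at least $1$ to the best score. This gives the upper bound.

There are at most $n!$ ordered partitions $\pi$ of $[n]$ into $b$ equal chunks. Let $\ell_\pi(\omega)$ be the least number of chunk changes needed to spell $\omega$ when the chunks are visited cyclically from the first one, with repeated letters allowed during a visit. For uniform $i$, the increment $\ell_\pi(\omega i)-\ell_\pi(\omega)$ is uniform in $\{0,\ldots,b-1\}$. It is at least $b/3$ with probability at least $1/2$. Therefore $\Phi(\omega)=\sum_\pi e^{-3\ell_\pi(\omega)/b}$ satisfies
\[
\frac1n\sum_{i=1}^n\Phi(\omega i)\leq\frac{1+e^{-1}}{2}\Phi(\omega)\leq0.7\,\Phi(\omega).
\]
By Markov's inequality, at least $n/5$ letters satisfy $\Phi(\omega i)\leq0.9\,\Phi(\omega)$. Let them define the children of $\omega$, with weight $5$. A word $\omega$ of score at least $\tau$ has at least $\tau/25$ letters, so $\Phi(\omega)\leq n!\,e^{-\tau/250}$. Whatever the partition, the number of steps needed to spell it is at least
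\[
\frac nb\,\ell_\pi(\omega)\geq\frac n3\Big(\frac{\tau}{250}-n\log n\Big)=\Omega(nT).
\]
\end{proof}

\begin{proof}[of Corollary \ref{cor:rr}]
For the lower bound, let $k=\lceil n^{2/3}/2\rceil$ and cut words into periods of $k+1$ letters. The first $k$ letters of a period must be distinct and have weight $2$. The last one must repeat one of them and has weight $\lceil n/k\rceil\leq3n^{1/3}$. This is a test of admissible range, and a period scores at most $13n^{2/3}$. A period contains a repeated letter, so it cannot be spelled within one epoch. Reaching score $\tau$ thus takes at least $n\lfloor\tau/(13n^{2/3})\rfloor=\Omega(n^{1/3}T)$ steps, where we used $T\geq(M/\epsilon)^2\geq(C'n)^{2/3}$.

For the upper bound, fix a test. We grow a word $\omega$ until its score reaches $\tau$, so the final score is at most $\tau+r^2$. Put $c_i=c(\omega i)$, with $c_i=0$ if $\omega i\notin\cT$.
\begin{itemize}
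\item If some $c_i\geq n^{1/3}/2$, take that letter from the next epoch and go to the end of that epoch. This costs at most $2n$ steps and happens at most $4(\tau+r^2)/n^{2/3}$ times.
\item Otherwise, first skip to the next epoch if at least $n^{2/3}$ indices of the current one have been read. Then read the next index $i$, and append it if $c_i>0$.
\end{itemize}
In the second case, the indices already read in the epoch have total weight at most $n/2$. By \eqref{eq:test}, the conditional expectation of $c_i^2$ is at least $1/2$. By optional stopping, the expected number of reads is at most $2(\tau+r^2)$. Including the skips, each read accounts for at most $2n^{1/3}$ steps. The expected total number of steps is at most $12n^{1/3}(\tau+r^2)$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[of Corollary \ref{cor:walk}]
After $O(\log n)$ steps from any vertex, every vertex has probability at least $1/(2n)$. Reading one index at such intervals adds at least $1/2$ to the score in conditional expectation, and we conclude as above. Conversely, the degree is bounded, so at least half of the vertices are at distance $\Omega(\log n)$ from the last letter of a word. Let them define its children, with weight $2$. Each letter after the first then costs $\Omega(\log n)$ steps.
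\end{proof}

\section{From tests to algorithms}
\subsection{Main result}
The following statement holds without Assumption \ref{ass:regime}.
\begin{theorem}
Let $\epsilon\leq M$ and let $B,K$ be as in Algorithm \ref{alg:main}. Suppose that $\PP(S_Q>5K)\geq3/4$ for every test of range $2\sqrt B$. Then there is a randomized rule which maps $(i_1,\ldots,i_Q)$ to a program executable along this sequence, such that Algorithm \ref{alg:main} returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance.
\label{th:upper}
\end{theorem}
Since $\sqrt B=O(M/\epsilon)$, and $K=O(T)$ when $\Delta\geq\delta\epsilon$, this gives the upper bound in Theorem \ref{th:main}.

\subsection{Proof of the main result}
Dividing the functions by $M$, we may assume that $M=1$. We first fix a finitely supported distribution on instances. Expectations are taken over this distribution and over the internal randomness of Algorithm \ref{alg:main}, for a deterministic program.

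To the current state $(z,u)$ we associate
\[
g=\int_0^1\nabla\tilde F(z-s\eta u)\,ds.
\]
Given the instance and the state, $g$ is the mean of $\frac1n\sum_id_i(\hat z)$. We also introduce a vector $G$ which the algorithm does not know. It starts at $0$, is unchanged by queries, and becomes $(1-\alpha)(G+\alpha g)$ at each move. It is the momentum that exact gradients would produce along the same path. The next claim is proved in Appendix \ref{app:upper}.
\begin{claim}
Consider a program such that, just before each of its $K$ moves,
\begin{align}
\EE\ip{G-u}{g}\leq2\alpha\qquad\text{and}\qquad\EE\|G-u\|^2\leq4\alpha.
\label{eq:good}
\end{align}
Then its output is $(\delta,\epsilon)$-stationary with probability at least $23/25$.
\label{claim:good}
\end{claim}

\begin{proof}[of Theorem \ref{th:upper}]
We build a test and attach a partial program to each of its words, starting from the empty word and the empty program. At the end of a partial program, consider the deterministic quantities
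\[
\cE=\EE\|G-u\|^2,\qquad\kappa_i=\EE\ip{G-u}{d_i(\hat z)},\qquad\bar\kappa=\frac1n\sum_{i=1}^n\kappa_i=\EE\ip{G-u}{g}.
\]
At a word $\omega$, append moves to its program as long as $\bar\kappa\leq2\alpha$ and fewer than $K$ moves have been made. If $K$ moves are reached, call $\omega$ \emph{terminal}. Otherwise $\bar\kappa>2\alpha$. For every $i$ with $\kappa_i\geq\alpha$, we then create the child $\omega i$ with weight $c_i=\lfloor\kappa_i/\alpha\rfloor$. Its program is that of $\omega$ followed by \textsc{Query}$(i,c_i)$. The weights of the children sum to at least $n(\bar\kappa/\alpha-1)\geq n$, as \eqref{eq:test} requires.

A move replaces $G-u$ by $(1-\alpha)(G-u+\alpha g)$, and a query subtracts $\alpha c_id_i(\hat z)$ from it. The new value $\cE'$ of $\cE$ thus satisfies
\begin{align*}
\cE'&\leq(1-\alpha)^2(\cE+5\alpha^2)&&\text{after a move},\\
\cE'&\leq\cE-2\alpha c_i\kappa_i+\alpha^2c_i^2\leq\cE-\alpha^2c_i^2&&\text{after a query}.
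\end{align*}
Initially $\cE=0$. Since $(1-\alpha)^2(4\alpha+5\alpha^2)\leq4\alpha$, we always have $\cE\leq4\alpha$. Hence $c_i\leq\sqrt{\cE}/\alpha\leq2\sqrt B$, and the program of every terminal word satisfies \eqref{eq:good}. Summing the two estimates along the program of a word $\omega$ gives
\[
0\leq\cE\leq\alpha^2\big(5K-S(\omega)\big).
\]
So all the words constructed have score at most $5K$. Add all extensions of terminal words, with unit weights. We obtain a test of range $2\sqrt B$ in which every word of score greater than $5K$ has a terminal prefix.

Call \emph{rule} a map which assigns to each sequence in $[n]^Q$ a program executable along it, with integer weights between $1$ and $2\sqrt B$. There are finitely many rules. Consider one which selects the program of a terminal subsequence whenever there is one. By hypothesis this occurs with probability at least $3/4$. The scheme is independent of the instance and of the internal randomness, so by Claim \ref{claim:good} this rule succeeds with probability at least $\frac34\cdot\frac{23}{25}>\frac23$.

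Thus every finitely supported distribution on instances admits a rule with average success at least $2/3$. By von Neumann's minimax theorem, every finite set of instances admits a mixture of rules with success at least $2/3$ on each member. For each instance, the mixtures with this property form a closed subset of a fixed simplex. By compactness, one mixture works for all instances.
\end{proof}

\subsection{Discussion}
The rule depends on the law of $\sigma$ and on $\Delta,M,\delta,\epsilon$, but not on the dimension. It comes from a minimax argument, and we do not claim that it can be computed efficiently. In general it uses the future of $\sigma$. When the high scoring subsequences can be selected without looking ahead, as in Corollaries \ref{cor:chunks} to \ref{cor:walk}, the same proof applies to the finite set of rules which do not look ahead.

\section{From tests to hard objectives}
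\label{sec:lower}
\subsection{Main result}
\begin{theorem}
Let Assumption \ref{ass:regime} hold. For every test of range $M/(C\epsilon)$ and every $Q$, there is a random instance on which every algorithm making $Q$ queries satisfies
\[
\PP\big(\text{the output is $(\delta,\epsilon)$-stationary}\big)\leq\PP(S_Q\geq T/C)+\frac1{10}.
\]
The indices may come from a sampling scheme or be chosen adaptively. The $f_i$ are semialgebraic, $d_i(x)\in\partial f_i(x)$ for all $x$, and the dimension is polynomial in $Q$, $M/\epsilon$ and $\log n$.
\label{th:lower}
\end{theorem}
Since $1/2+1/10<2/3$, this gives the lower bound in Theorem \ref{th:main}.

The idea is as follows. The objective decreases along hidden directions $e_1,e_2,\ldots$ The oracle only discloses $e_t$ added to a label which encodes a word of the test, and the algorithm cannot separate the two. A query which uses $e_t$ therefore shows the objective a word that the algorithm has spelled. New directions are disclosed only by the components which extend that word. A child of weight $c$ discloses $c^2$ directions, each with coefficient $1/c$. This keeps its gradient bounded and gives slope $c$ along the sum of these directions. By \eqref{eq:test}, the average slope is then bounded below.

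\subsection{Construction}
Fix integers $m\geq N\geq2$ and a test $\cT$ of range $\sqrt m$. Write $[s]_a^b$ for the projection of $s$ on $[a,b]$, and set
\[
H=(N+1)m,\quad L=1+QH,\quad\gamma=\frac{1}{10^5m^2},\quad\theta=\frac{\gamma^2}{100mL},\quad\zeta=\frac{\theta}{100L}.
\]

\textbf{Levels.} A nonempty word $\omega\in\cT$ occupies the levels $J_\omega=\{S(\omega)-c(\omega)^2+1,\ldots,S(\omega)\}$. For $t\in[H]$, let $\cT_t=\{\omega\colon t\in J_\omega\}$. This set is nonempty and has at most $n^H$ elements. Take a Euclidean space $E_t$, a unit vector $e_t\in E_t$, and unit vectors $\ell_{\omega,t}\in E_t$, $\omega\in\cT_t$, orthogonal to $e_t$ and such that
\[
|\ip{\ell_{\omega,t}}{\ell_{\omega',t}}|\leq\frac1{32L^2}\qquad(\omega\neq\omega').
\]
Random signs and Hoeffding's inequality give such vectors with $\dim E_t=O(L^4H\log(2n))$. Let $E$ be the orthogonal sum of the $E_t$, and let $a_{\omega,t}=e_t+\ell_{\omega,t}$. We define the following functions of $y\in E$:
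\begin{gather*}
s_{\omega,t}=\ip{a_{\omega,t}}{y},\qquad R_t^\pm=\max_{\omega\in\cT_t}(\pm s_{\omega,t})_+,\qquad R_t=\max\{R_t^+,R_t^-\},\\
Y_t=(R_t^+-\theta)_+-(R_t^--\theta)_+,\qquad\beta_t=\big[2|Y_t|/\gamma-1\big]_0^1.
\end{gather*}
By convention, $\cT_0$ contains only the empty word $\emptyset$, and $s_{\emptyset,0}=R_0=\beta_0=1$.

\textbf{Blocks.} Let $I_k=\{(k-1)m+1,\ldots,km\}$ for $k\in[N+1]$, and $I_0=\emptyset$. Put $A_0=1$. For $k\in[N]$, let $W_k=I_{k-1}\cup I_k\cup I_{k+1}$ and
\begin{gather*}
A_k=\frac1m\sum_{t\in I_k}[Y_t]_0^1,\qquad q_k=\min\{A_{k-1},1-A_k\},\qquad\Psi_k=\frac{q_k}{\max\{1,\|q\|\}},\\
X_k^\pm=\min_{Z\subset W_k}\Big\{\gamma|Z|+\max_{t\in W_k\setminus Z}(\pm Y_t)_+\Big\},
\end{gather*}
where an empty maximum is $0$. The vector $\Psi$ marks unfinished blocks whose predecessor has been started. The terms $X_k^\pm$ will provide a slope when some $Y_t$ is small but not zero.

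\textbf{Arcs.} Let $\mathcal A_k$ consist of the \emph{forward arcs} $(t-1,t)$ for $t\in I_{k-1}\cup I_k$, and the \emph{backward arcs} $(t+1,t)$ for $t,t+1\in W_k$. Let $\phi(s)=3\theta+[s]_{-\theta}^{\theta}$. For an arc $(t,t')$, a word $\omega\in\cT_t$ and $i\in[n]$, set
\[
h^{t,t'}_{i,\omega}=
\begin{cases}
\phi(s_{\omega',t'})&\text{if $t'\leq S(\omega)$, where $\omega'$ is the prefix of $\omega$ in $\cT_{t'}$},\\[2pt]
\dfrac1{c(\omega i)}\displaystyle\sum_{l\in J_{\omega i}}\phi(s_{\omega i,l})&\text{if $t'=S(\omega)+1$ and $\omega i\in\cT$},\\[2pt]
0&\text{if $t'=S(\omega)+1$ and $\omega i\notin\cT$}.
\end{cases}
\]
In the second case $J_{\omega i}\subset\{t',\ldots,t'+m-1\}\subset W_k$. The \emph{size} of this entry is $1$, $c(\omega i)$ or $0$ respectively. An entry of size $c$ takes values in $[2c\theta,4c\theta]$. Define
\[
\rho_i^{t,t'}=\max_{\omega\in\cT_t}\Big\{h^{t,t'}_{i,\omega}-\gamma\big(R_t-|s_{\omega,t}|\big)\Big\},\qquad
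\mu_k^{t,t'}=\frac{(\beta_t-\beta_{t'})_+}{\max\big\{1,\sum_{(l,l')\in\mathcal A_k}(\beta_l-\beta_{l'})_+\big\}}.
\]
The penalty $\gamma(R_t-|s_{\omega,t}|)$ is nonnegative and vanishes for some $\omega$. Therefore
\begin{align}
0\leq h_{i,\omega}^{t,t'}\leq\frac{\gamma^2}{25L}\qquad\text{and}\qquad0\leq\rho_i^{t,t'}\leq\frac{\gamma^2}{25L}.
\label{eq:small}
\end{align}
Finally, let
\begin{align}
P_i=\frac1m\sum_{t=1}^{Nm}\min\{Y_t,1\}+\sum_{k=1}^N\Psi_k\Big(X_k^+-X_k^-+\sum_{(t,t')\in\mathcal A_k}\mu_k^{t,t'}\rho_i^{t,t'}\Big),\qquad P=\frac1n\sum_{i=1}^nP_i.
\label{eq:P}
\end{align}

All these functions are semialgebraic and Lipschitz. Call $y$ \emph{generic} if, near $y$, they are $C^1$, each maximum or minimum coincides with one of its entries, and each level $t\in[H]$ is in one of two states:
\[
\text{\emph{dead}: } R_t<\theta,\qquad\qquad\text{\emph{alive}: } R_t>\theta\text{ and }Y_t\neq0.
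\]
Where $R_t>\theta$, the function $Y_t$ increases at rate at least $1$ along $e_t$, so it vanishes there only on a null set. Hence generic points form an open set of full measure. Let $g_i(y)$ be the lexicographically smallest limit of gradients of $P_i$ at generic points tending to $y$. This is a Borel selection of $\partial P_i$ which equals $\nabla P_i$ almost everywhere.

\subsection{Proof of the main result}
The proof rests on two claims, proved in Appendix \ref{app:lower}. The first says that $P$ has a stable direction of increase until the block $I_N$ is reached.
\begin{claim}
Each $P_i$ is $20$-Lipschitz, $P_i(0)\geq0$ and $P_i\leq N+1$. If $A_N(y)=0$, there is $w\in E$ with $\|w\|\leq1$ such that, for all generic $y'$ with $\|y'-y\|\leq\sqrt m/20$,
\[
\ip{\nabla P(y')}{w}\geq\frac{0.019}{\sqrt m},\qquad\ip{\nabla P(y')}{y}\leq3m+\frac{0.001}{\sqrt m}\|y\|.
\]
\label{claim:slope}
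\end{claim}
The second says that component $i$ can only extend known words by the letter $i$. For $\cK\subset\cT$, let $V(\cK)$ be the span of the $a_{\omega,t}$ with $t\in[H]$ and $\omega\in\cK\cap\cT_t$.
\begin{claim}
Let $\cK\subset\cT$ be nonempty and closed under taking prefixes, with $|\cK|\leq L$. If $\mathrm{dist}(y,V(\cK))\leq\zeta$, then $g_i(y)\in V(\cK')$, where $\cK'$ is obtained by adding to $\cK$ at most $H$ words of the form $\omega i\in\cT$ with $\omega\in\cK$.
\label{claim:information}
\end{claim}

\begin{proof}[of Theorem \ref{th:lower}]
Let $\Lambda=10^4m^2$. Let $U\colon E\to\RR^p$ be a uniformly random linear isometry, with $p$ given by Lemma \ref{lem:rotation} in Appendix \ref{app:lemmas} for $\chi=\zeta/(4\Lambda)$. Define
\[
f_i(x)=\max\big\{-P_i(U^\top x),\ 80(\|x\|-\Lambda)\big\}.
\]
Set $d_i(x)=-Ug_i(U^\top x)$ where the first entry is strictly larger, and $d_i(x)=80x/\|x\|$ elsewhere. In both cases $d_i(x)$ is a limit of gradients of $f_i$. Assumption \ref{ass:instance} holds with Lipschitz constant $80$ and gap $N+1$. The first entry is strictly larger for $\|x\|\leq\Lambda/2$, and the second for $\|x\|>4\Lambda/3$.

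\emph{Step 1: location of stationary points.} Let $y=U^\top x$, and suppose that $\|x\|>2\Lambda$ or $A_N(y)=0$. We find $v$ with $\|v\|\leq3$ such that
\begin{align}
\ip{\nabla F(x')}{v}\geq0.015/\sqrt m\qquad\text{for almost all $x'$ with }\|x'-x\|<\sqrt m/20.
\label{eq:certificate}
\end{align}
If $\|x\|>2\Lambda$, take $v=x/\|x\|$. Otherwise let $w$ be given by Claim \ref{claim:slope}. If $\|x\|\leq\Lambda/3$, take $v=-Uw$. In the remaining case take $v=2x/\|x\|-Uw$, and put $y'=U^\top x'$. The cosine of the angle between $x$ and $x'$ is at least $0.9$, so
\[
\ip{80x'/\|x'\|}{v}\geq64>60\geq\ip{-U\nabla P_i(y')}{v}.
\]
Whichever entry is active in each $f_i$, it follows that
\[
\ip{\nabla F(x')}{v}\geq\ip{\nabla P(y')}{w}-\frac{2\ip{\nabla P(y')}{y}}{\|x\|}\geq\frac{0.019-0.002}{\sqrt m}-\frac{18m}{\Lambda}\geq\frac{0.015}{\sqrt m}.
\]
This proves \eqref{eq:certificate}. By Claim \ref{claim:basic}(i), $x$ is not $\big(\frac{\sqrt m}{40},\frac1{250\sqrt m}\big)$-stationary.

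\emph{Step 2: what the algorithm can learn.} Condition on the seed and on the sampling scheme, which are independent of $U$. Let $x_1,\ldots,x_Q$ be the queries and $x_{Q+1}$ the output. Put $v_j=g_{i_j}(U^\top x_j)$ if $\|x_j\|\leq2\Lambda$, and $v_j=0$ otherwise. The answer at step $j$ is a function of $i_j$, $x_j$, $U^\top x_j$ and $Uv_j$, so Lemma \ref{lem:rotation} applies. With probability at least $9/10$, every $x_j$ of norm at most $2\Lambda$ satisfies
\[
\mathrm{dist}\big(U^\top x_j,\mathrm{span}(v_1,\ldots,v_{j-1})\big)\leq\zeta.
\]
On this event, start from $\cK_0=\{\emptyset\}$ and apply Claim \ref{claim:information} inductively. We obtain sets $\cK_j$, closed under taking prefixes, with $|\cK_j|\leq1+jH$ and $v_1,\ldots,v_j\in V(\cK_j)$. Every word of $\cK_j$ is a subsequence of $(i_1,\ldots,i_j)$.

If moreover $S_Q\leq(N-1)m$, then $V(\cK_Q)$ is orthogonal to $E_t$ for all $t\in I_N$. So either $\|x_{Q+1}\|>2\Lambda$, or at the point $U^\top x_{Q+1}$ we have $R_t\leq\sqrt2\zeta<\theta$ for all $t\in I_N$, and hence $A_N=0$. By Step 1, the output is not stationary.

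\emph{Step 3: scaling.} Take
\[
m=\Big\lfloor\Big(\frac{M}{20000\,\epsilon}\Big)^2\Big\rfloor,\qquad N+1=\min\Big\{m,\Big\lfloor\frac{\Delta}{20000\,\delta\epsilon}\Big\rfloor\Big\},\qquad\lambda=\frac{40\delta}{\sqrt m},
\]
and replace $f_i$ by $x\mapsto\frac{M\lambda}{80}f_i(x/\lambda)$, scaling $d_i$ accordingly. If $C_0\geq10^{10}$, then $N\geq24$ and $\sqrt m\geq M/(40000\,\epsilon)$. The new functions are $M$-Lipschitz, and the gap is at most $M\delta(N+1)/(2\sqrt m)\leq\Delta$. The stationarity parameters of Step 1 become $\delta$ and $M/(20000\sqrt m)\geq\epsilon$. By Assumption \ref{ass:regime}, $N=\Omega(\Delta/(\delta\epsilon))$. Hence $\sqrt m\geq M/(C\epsilon)$ and $(N-1)m\geq T/C$ for a universal constant $C$ which does not depend on $C_0$.
\end{proof}

\subsection{Discussion}
The hard objectives are semialgebraic, so they are path differentiable and have the Morse--Sard property used in \cite{pauwels}. They vary at very small scales, and the theorem gives no comparable bound for functions with a prescribed gradient Lipschitz constant. It is therefore compatible with the advantages of reshuffling proved in \cite{mishchenko,liu}.

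The second inequality in Assumption \ref{ass:regime} comes from the condition $N\leq m$, which keeps the first sum in \eqref{eq:P} $O(1)$-Lipschitz. For a single weakly convex function, Li and Pan \cite{lipan} cover a much wider range of parameters. We have not extended Theorem \ref{th:lower} to such a range, nor optimized the constants.

\section{Conclusion}
For Lipschitz finite sums at high accuracy, the complexity of a sampling order is determined by the words which it contains as subsequences, and reweighted momentum is optimal for every order. Random permutations do not improve on independent sampling in this setting, but renewing the permutation at each epoch saves a factor $n^{2/3}$ over keeping it.

Two questions remain open. One is to compute the optimal weights efficiently for a general scheme. The other is to find the corresponding characterization for smooth sums.

\appendix
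\section{Proofs for the upper bound}
\label{app:upper}
\begin{proof}[of Claim \ref{claim:good}]
Recall that $M=1$. Let $z_l,G_l$ be the values after $l$ moves, and let $u_l,g_l$ be the values just before move number $l+1$. Since $(1-\alpha)^{-2}\geq1+2\alpha$ and $\|g_l\|\leq1$,
\[
(1+2\alpha)\|G_{l+1}\|^2\leq\|G_l\|^2+2\alpha\ip{g_l}{G_l}+\alpha^2.
\]
Summing gives $\sum_{l<K}\ip{g_l}{G_l}\geq\sum_{l\leq K}\|G_l\|^2-K\alpha/2$. We also have $\tilde F(z_l)-\tilde F(z_{l+1})=\eta\ip{g_l}{u_l}$. By Claim \ref{claim:basic}(ii) and \eqref{eq:good},
\[
\frac{2\Delta}{\eta}\geq\sum_{l<K}\EE\ip{g_l}{u_l}\geq\sum_{l\leq K}\EE\|G_l\|^2-\frac52K\alpha.
\]
The choice of $K$ ensures that $2\Delta/\eta\leq K\alpha$, so $\sum_{l\leq K}\EE\|G_l\|^2\leq4K\alpha$. The output index $k$ is uniform on at least $K/2$ values. Hence $\EE\|G_{k+j}\|^2\leq8\alpha$ for $0\leq j\leq B$.

From $\alpha g_l=G_{l+1}-G_l+G_{l+1}/(B-1)$ we obtain
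\[
\Gamma:=\frac1B\sum_{j=0}^{B-1}g_{k+j}=G_{k+B}-G_k+\frac1{B-1}\sum_{j=1}^BG_{k+j}.
\]
The $L^2$ norm of $\Gamma$ is thus at most $4\sqrt{8\alpha}\leq\epsilon/5$. By \eqref{eq:good}, the $L^2$ norm of the path length $\eta\sum_{j<B}\|u_{k+j}\|$ is at most $\eta B(\sqrt{8\alpha}+2\sqrt\alpha)\leq\delta/10$. So with probability at least $1-2/25$, we have $\|\Gamma\|\leq\epsilon$ and the path length is at most $\delta/2$. On this event, Claim \ref{claim:basic}(ii) gives $\Gamma\in\partial_\delta F(z_k)$.
\end{proof}

\section{Proofs for the lower bound}
\label{app:lower}
\begin{proof}[of Claim \ref{claim:slope}]
All gradients are taken at generic points.

\emph{Bounds on values and gradients.} We have $0\leq X_k^\pm\leq3m\gamma$. By \eqref{eq:small}, the factor of $\Psi_k$ in \eqref{eq:P} is at most $4m\gamma$ in absolute value. Moreover $\|\Psi\|\leq1$, so $\sum_k\Psi_k\leq\sqrt m$. This gives $P_i\leq N+1$. At $y=0$ all $Y_t$ and $X_k^\pm$ vanish, so $P_i(0)\geq0$.

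The function $Y_t$ is $3$-Lipschitz and depends only on the component of $y$ in $E_t$. Hence $(A_k)_k$ is $3/\sqrt m$-Lipschitz for the Euclidean norm, and $q$ is $5/\sqrt m$-Lipschitz. So is $\Psi$, the projection of $q$ on the unit ball. Each $\beta_t$ is $6/\gamma$-Lipschitz, $|\mathcal A_k|\leq5m$, and $a\mapsto a/\max\{1,\|a\|_1\}$ is $2$-Lipschitz in $\ell^1$. So $\mu_k$ is $120m/\gamma$-Lipschitz with values in $\ell^1$.

Let $h_i^{t,t'}$ be the entry $h_{i,\omega}^{t,t'}$ which is locally active in $\rho_i^{t,t'}$, and set
\[
D_i=\frac1m\sum_{t=1}^{Nm}\nabla\min\{Y_t,1\}+\sum_{k=1}^N\Psi_k\Big(\nabla X_k^+-\nabla X_k^-+\sum_{(t,t')\in\mathcal A_k}\mu_k^{t,t'}\nabla h_i^{t,t'}\Big),\qquad D=\frac1n\sum_{i=1}^nD_i.
\]
The remaining terms of $\nabla P_i$ come from differentiating $\Psi$, the $\mu_k$ and the penalties. Bounding them in this order gives
\begin{align}
\|\nabla P_i-D_i\|\leq\frac5{\sqrt m}\sqrt N\,4m\gamma+\sqrt m\,\frac{120m}{\gamma}\,\frac{\gamma^2}{25}+3\gamma\sqrt m\leq\frac{0.001}{\sqrt m}.
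\label{eq:error}
\end{align}
Each of $\nabla X_k^+$ and $-\nabla X_k^-$ is either $0$ or $\nabla Y_l$ for some $l\in W_k$ with $0<|Y_l|\leq3m\gamma$. Also $\|\nabla h_i^{t,t'}\|\leq\sqrt2$, by orthogonality of the levels. The factor of $\Psi_k$ in $D_i$ therefore has norm at most $6+\sqrt2$, and it lies in $\bigoplus_{t\in W_k}E_t$. Each level belongs to at most three sets $W_k$, so
\[
\|D_i\|\leq3\sqrt{N/m}+\sqrt3\,(6+\sqrt2)\leq16.
\]
In particular $P_i$ is $20$-Lipschitz.

\emph{Radial derivative.} At a generic point $y'$ we have $\ip{\nabla Y_t}{y'}\leq Y_t+\theta$ and $\ip{\nabla h_i^{t,t'}}{y'}\leq m\theta$. Therefore
\[
\ip{D(y')}{y'}\leq N(1+\theta)+\sqrt m\,(6m\gamma+2\theta+m\theta)\leq2m.
\]
If $\|y-y'\|\leq\sqrt m/20$, then $\ip{D(y')}{y}\leq3m$. With \eqref{eq:error}, this gives the second inequality of the claim.

\emph{Slope along the hidden directions.} Let $w_k=\sum_{t\in W_k}e_t$. We show that at every generic point
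\begin{align}
\ip{D}{w_k}\geq\Psi_k/4\qquad(k\in[N]).
\label{eq:window}
\end{align}
Each term of $D_i$ has a nonnegative scalar product with each $e_t$, so we may discard terms. We may also assume that $\Psi_k>0$, and hence $A_{k-1}>0$.

If all levels of $I_k$ are alive, the first sum in $D$ contributes at least the fraction of $t\in I_k$ with $Y_t<1$. This fraction is at least $1-A_k\geq\Psi_k$.

Suppose that $0<Y_t<\gamma$ for some $t\in W_k$. Every optimal set $Z$ in $X_k^+$ leaves out a level with $Y_l>0$, since otherwise removing $t$ from $Z$ would lower the value. Hence $\nabla X_k^+=\nabla Y_l$ for an alive $l\in W_k$, and this term contributes at least $\Psi_k$. The case $-\gamma<Y_t<0$ is handled by $-X_k^-$ in the same way.

In the remaining situation, $I_k$ has a dead level, and each level of $W_k$ is either dead, with $\beta_t=0$, or has $\beta_t=1$. Let $a$ be the number of backward arcs $(t+1,t)\in\mathcal A_k$ with $\beta_{t+1}=1$ and $\beta_t=0$.
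\begin{itemize}
\item Suppose that $a\geq1$. Ascents and descents of $\beta$ alternate along $W_k$. So the numerators of $\mu_k$ on forward arcs, including the arc entering $W_k$, sum to at most $a+2$. The $a$ backward arcs thus have total weight at least $a/(2a+2)\geq1/4$ under $\mu_k$. Each of them ends at a dead level, so $\ip{\nabla h_i^{t+1,t}}{w_k}=1$ for all $i$.
\item Suppose that $a=0$. Then all levels of $W_k$ which follow a dead level of $W_k$ are dead. Since $A_{k-1}>0$, some level of $I_{k-1}$, or level $0$ if $k=1$, has $\beta_t=1$. As $I_k$ has a dead level, the forward arcs have total weight $1$ under $\mu_k$. Consider one of them, $(t-1,t)$, with positive weight. The levels $t,\ldots,t+m-1$ lie in $W_k$ and are dead, so an entry of size $c$ has derivative exactly $c$ along $w_k$. Choose $\omega^*\in\cT_{t-1}$ with zero penalty, and let $c_i^*$ be the size of $h^{t-1,t}_{i,\omega^*}$. Either all $c_i^*$ equal $1$ or \eqref{eq:test} applies, so $\frac1n\sum_ic_i^*\geq1$. The size $c_i$ of the active entry satisfies $4c_i\theta\geq\rho_i^{t-1,t}\geq2c_i^*\theta$. Hence $\frac1n\sum_i\ip{\nabla h_i^{t-1,t}}{w_k}\geq1/2$.
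\end{itemize}
This proves \eqref{eq:window}.

Now let $A_N(y)=0$. The first $k$ with $A_k(y)\leq1/2$ has $q_k(y)\geq1/2$, so $\|\Psi(y)\|\geq1/2$. Define
\[
w=\frac1{3\sqrt m\,\|\Psi(y)\|}\sum_{k=1}^N\Psi_k(y)\,w_k,
\]
which has norm at most $1$. If $\|y'-y\|\leq\sqrt m/20$, then $\|\Psi(y')-\Psi(y)\|\leq1/4$, and \eqref{eq:window} gives
\[
\ip{D(y')}{w}\geq\frac{\ip{\Psi(y)}{\Psi(y')}}{12\sqrt m\,\|\Psi(y)\|}\geq\frac1{48\sqrt m}.
\]
The first inequality of the claim follows from \eqref{eq:error}.
\end{proof}

\begin{proof}[of Claim \ref{claim:information}]
We first show that words outside $\cK$ stay away from the maxima which define $R_t^\pm$. Consider a point of $V(\cK)$ and a level $t\in[H]$, which we drop from the notation. The component of the point in $E_t$ is $\sum_\omega\lambda_\omega a_\omega$, with $\lambda_\omega=0$ for $\omega\notin\cK$. Let $k=|\cK\cap\cT_t|\leq L$, $\Sigma=\sum_\omega\lambda_\omega$ and $\nu=\|\lambda\|_1/(32L^2)$. Let $R'$ be the largest $|s_\omega|$ over $\cK\cap\cT_t$, or $0$ if $k=0$. We have
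\[
|s_\omega-\Sigma-\lambda_\omega|\leq\nu\quad(\omega\in\cT_t),\qquad\text{and by summation}\qquad\Big|\Sigma-\frac1{k+1}\sum_{\omega\in\cK\cap\cT_t}s_\omega\Big|\leq\nu.
\]
Thus $|\lambda_\omega|\leq2(R'+\nu)$, so $\nu\leq(R'+\nu)/(16L)$ and $\nu\leq R'/(8L)$. Whether $R'$ is attained by a positive or by a negative value, $\sum_{\omega\in\cK\cap\cT_t}s_\omega\leq(k+1)R^+-R'$. For $\omega\notin\cK$ we deduce
\[
s_\omega\leq R^+-\frac{R'}{k+1}+2\nu\leq R^+-\frac{R'}{4L},
\]
and symmetrically $-s_\omega\leq R^--R'/(4L)$. If $R'>0$, these inequalities show that $R'=R$. If $R'=0$, then $\lambda=0$ and again $R'=R$.

Let $\Omega$ be the set of points at distance less than $2\zeta$ from $V(\cK)$. A displacement of length $2\zeta$ changes each of $s_\omega$, $R^\pm$ and $R$ by at most $3\zeta$, and $7\zeta\leq\theta/(8L)$. Hence on $\Omega$,
\begin{align}
R_t\geq\theta\ \text{ and }\ \omega\in\cT_t\setminus\cK\quad\Longrightarrow\quad\pm s_{\omega,t}\leq R_t^\pm-\frac{R_t}{8L}.
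\label{eq:gap}
\end{align}
So on $\Omega$, $Y_t$ is unchanged if its maxima are restricted to words of $\cK$. It then depends only on the projection on $V(\cK)$. The same holds for $\Psi$, $X_k^\pm$, $\mu_k$ and the first sum in \eqref{eq:P}. At generic points of $\Omega$, their gradients lie in $V(\cK)$.

It remains to consider $\nabla\rho_i^{t,t'}$ for arcs with $\mu_k^{t,t'}>0$. If $t=0$, the active word is the empty word, which lies in $\cK$, and the penalty is zero. If $t\geq1$, then $\beta_t>0$, so $R_t\geq|Y_t|>\gamma/2$. By \eqref{eq:gap}, every word outside $\cK$ has penalty at least $\gamma^2/(16L)$, and by \eqref{eq:small} it cannot be active. So the active word $\omega$ lies in $\cK$. By \eqref{eq:gap} again, $R_t$ is attained only in $\cK$, so the gradient of the penalty lies in $V(\cK)$. As $\cK$ is closed under taking prefixes, $\nabla h_{i,\omega}^{t,t'}$ also lies in $V(\cK)$, except in the second case of its definition, where it lies in $V(\{\omega i\})$.

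That case concerns only forward arcs, and there are at most $H$ of them. Thus at every generic point of $\Omega$, $\nabla P_i$ belongs to one of the finitely many subspaces $V(\cK')$ of the statement. Their union is closed, so it contains $g_i(y)$.
\end{proof}

\section{A lemma on random rotations}
\label{app:lemmas}
The following is a version for linear spans of the usual rotation argument \cite{nemirovski,carmon}.
\begin{lemma}
Let $0<\chi\leq1/2$ and $p=2Q+\lceil10(Q+1)\chi^{-2}\dim E\rceil$. Let $U\colon E\to\RR^p$ be a uniformly random linear isometry. Suppose that $x_j\in\RR^p$ is a Borel function of $(U^\top x_l,Uv_l)_{l<j}$, and that $v_j\in E$ is a Borel function of these data and of $U^\top x_j$. Then with probability at least $9/10$,
\[
\mathrm{dist}\big(U^\top x_j,\mathrm{span}(v_1,\ldots,v_{j-1})\big)\leq2\chi\|x_j\|\qquad\text{for all }j\leq Q+1.
\]
\label{lem:rotation}
\end{lemma}
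\begin{proof}
Let $Z_j$ be the span of $x_1,Uv_1,\ldots,x_j,Uv_j$. Given the data of the first $j$ steps, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $Z_j$ pointwise. We check this by induction on $j$. The quantity $U^\top x_j$ is unchanged by the maps fixing $Z_{j-1}$ and $x_j$, so conditioning on it preserves invariance under this group. The vector $v_j$ is then known. Write $U=OU'$ in law, with $O$ uniform in this group and independent of $U'$. Given $U'$ and $OU'v_j=z$, the map $O$ is uniform on a coset $\mathrm{Stab}(z)O_0$ of the stabilizer of $z$. This gives the invariance at step $j$.

Let $b_j$ be the normalized component of $x_j$ orthogonal to $Z_{j-1}$, or $0$ if that component vanishes. By invariance, $b_j$ may be replaced by an independent uniform unit vector of $Z_{j-1}^\perp$ when bounding $\EE\|U^\top b_j\|^2$. This gives $\EE\|U^\top b_j\|^2\leq\dim E/(p-2Q)$. By Markov's inequality, $\sum_{j\leq Q+1}\|U^\top b_j\|^2\leq\chi^2$ with probability at least $9/10$.

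On this event, $\|U^\top b\|\leq\chi\|b\|$ for every $b$ in the span of the $b_j$, because the nonzero $b_j$ are orthonormal. Write $x_j=Uv+b$ with $v\in\mathrm{span}(v_1,\ldots,v_{j-1})$ and $b\in\mathrm{span}(b_1,\ldots,b_j)$. Projecting on the orthogonal complement of the range of $U$ gives $\|x_j\|^2\geq(1-\chi^2)\|b\|^2$. Hence $\|U^\top x_j-v\|=\|U^\top b\|\leq2\chi\|x_j\|$.
\end{proof}

\end{document}
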